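\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}

\begin{document}
\title{Linear Convergence of Privacy-Preserving Distributed Optimization over Directed Graphs without Uniform Connectivity: A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper strengthens the linear convergence theorem of Liu, Xie and Chai for encrypted push-sum gradient tracking over time-varying directed graphs. Their theorem requires uniform strong connectivity, which fails almost surely when all links are activated at random. We replace this requirement by a time-average condition, allow nonconvex local objectives under the Polyak--{\L}ojasiewicz inequality, and obtain the convergence exponent of centralized gradient descent up to a factor arbitrarily close to one. Under independent link failures, the behavior is governed by the tail exponent $\alpha$ of the reciprocal push-sum weights. If $\alpha>1$, the unmodified algorithm converges linearly almost surely for all small step-sizes. If $\alpha<1$ and every link can fail, its peak error on strongly convex local objectives tends to infinity along a sequence of vanishing step-sizes. On a two-agent network with $\alpha<1$, it diverges almost surely for every sufficiently small step-size. A local safeguard that needs no additional message removes the threshold. Finally, the threshold is computed explicitly for a class of regular graphs that includes directed rings.
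\end{abstract}

\section{Introduction}
Estimation in sensor networks, dispatch in power systems and collaborative learning all require a group of agents to minimize a common cost whose pieces are held separately. With $m\ge2$ agents, the task is
\begin{equation}\label{prob}
\min_{x\in\mathbb{R}^d} f(x)=\frac1m\sum_{i=1}^m f_i(x),
\end{equation}
where only agent $i$ knows $f_i$ and information travels only between neighbors.

First-order methods for (\ref{prob}) over directed graphs fall into two main families. The first uses column stochastic weights and corrects the imbalance by dividing by a push-sum weight \cite{kempe}. It includes Subgradient-Push \cite{no15} and the linearly convergent methods Push-DIGing \cite{nos17}, ADD-OPT \cite{addopt} and SONATA \cite{sonata}. The effect of small push-sum weights on a static graph is quantified in \cite{liang}. The second family, AB/Push-Pull, combines row and column stochastic weights and performs no division \cite{pu,tvab,nnn,wang26}. Liu, Xie and Chai \cite{lxc} built a privacy-preserving algorithm in the first family by combining the Push-DIGing updates with random weights and the Advanced Encryption Standard (AES). Their main convergence result \cite[Theorem 1]{lxc} is a linear rate for small fixed step-sizes. Like the results for time-varying graphs in \cite{nos17,sonata,tvab,nnn,wang26}, it assumes that the network is strongly connected over every window of some fixed length.

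For random networks no such length need exist. Gradient tracking has been analyzed with random doubly stochastic weights \cite{xu18} and in randomized variants of Push-Pull \cite{pu,hsieh,zehtabi}, none of which divides by a random weight. For push-sum averaging on random directed graphs, almost sure convergence and rates are known \cite{benezit,rglt,gg}. For optimization, the closest result is \cite{rgl}, where a modified Subgradient-Push converges almost surely, with the sublinear rate $\mathcal O(1/\sqrt k)$.

Three issues remain. First, we know of no linear convergence guarantee for Push-DIGing, or for the algorithm of \cite{lxc}, when the push-sum weights are not bounded away from zero. Even the convergence experiment in \cite{lxc}, which activates each link with probability $0.9$, lies outside the theorem of that paper. Second, it has not been determined whether a small step-size is always enough on such networks. Third, if it is not, a remedy should keep the message format on which the encryption operates. Our contributions address these issues in turn.

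1) \textit{Linear convergence without uniform connectivity:} Theorem \ref{thm1} gives a pathwise error bound in which poorly connected iterations are charged only through a time average. It needs neither a lower bound on the nonzero weights nor convexity of the $f_i$, and its exponent is asymptotically optimal. It contains the setting of \cite[Theorem 1]{lxc} as a special case.

2) \textit{A sharp threshold under random link failures:} The unmodified algorithm converges linearly almost surely when the reciprocal weights have bounded moments of some order above one (Theorem \ref{thm2}). The order one cannot be lowered. Below it the algorithm overshoots without bound on general networks (Theorem \ref{thm3}), and it can diverge almost surely for all small step-sizes (Theorem \ref{thm4}).

3) \textit{Removal of the threshold:} If an agent shortens its step whenever its own weight is small, linear convergence holds for all failure probabilities below one (Theorem \ref{thm2}).

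Several tools are borrowed. Summing a seminorm along the unperturbed future is the usual converse Lyapunov construction, known for random systems through random norms \cite{arnold}. The descent argument under the Polyak--{\L}ojasiewicz (PL) inequality is standard \cite{karimi}. The moment equation for a tail exponent and the associated change of measure come from the theory of random recursions \cite{kesten,goldie}. The idea of altering a push-sum method when a weight becomes small appears in \cite{rgl}.

Section \ref{s2} describes the network models, and Section \ref{s3} states the algorithm. Convergence is proved in Section \ref{s4} and instability in Section \ref{s5}. Section \ref{s6} evaluates the threshold, and Section \ref{s7} concludes. The lemmas are proved in the Appendix.

\textit{Notations}: The set of agents is $\mathcal V=\{1,\dots,m\}$, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the all-ones vector, and $\ind$ denotes an indicator. For $\mathbf a\in\mathbb R^{m\times d}$ with rows $a_i$, let
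\[
\bar a=\frac1m\sum_i a_i,\qquad N(\mathbf a)=\frac1m\sum_i\|a_i\|,\qquad D(\mathbf a)=\max_{i,j}\|a_i-a_j\|.
\]
The letters $c$ and $C$ denote positive constants that do not depend on the step-size and may change between occurrences.

\section{Problem Formulation and Preliminaries}\label{s2}
\subsection{Communication Networks}
A network is a sequence $A(k)=[a_{ij}(k)]$, $k\ge1$, of nonnegative column stochastic matrices with positive diagonals. For $i\ne j$, the entry $a_{ij}(k)$ is positive exactly when the link from $j$ to $i$ is active. Let $A(t,k)=A(t-1)\cdots A(k)$, with $A(k,k)$ the identity. The push-sum weights are $\mathbf w(k)=A(k,1)\mathbf 1$. They are positive and sum to $m$. We write $\underline w(k)=\min_iw_i(k)$.

The following model combines random activation of links with the weight rule of \cite[Table I]{lxc}. As there, each sender knows its active out-links.

\begin{definition}\label{model}
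(Random link model) Fix a strongly connected directed graph on $\mathcal V$ and a constant $0<c_0<1/m$. At each iteration, each link $e$ fails with probability $q_e\in[0,1)$. An agent with $d'\ge1$ active out-links gives each of them a weight uniform on $[c_0,(1-c_0)/d']$. The diagonal entry completes the column sum to one. All draws are independent. The \emph{weight exponent} of the model is
\[
\alpha=\sup\Big\{p\ge0:\ \sup_{k\ge1}\E\,\underline w(k)^{-p}<\infty\Big\}.
\]
\end{definition}

In this model every nonzero entry of $A(k)$ is at least $c_0$.

\subsection{Mixing Quantities}
Let $\gamma(P)$ be the smallest entry of a matrix $P$. For any network, set $\rho(k,k)=1$ and
\[
\rho(t,k)=\min_{k=t_0<\dots<t_n=t}\ \prod_{l=0}^{n-1}\big(1-\gamma(A(t_{l+1},t_l))\big),
\]
where the minimum is over all partitions. Define
\[
\tau_k=\sum_{t\ge k}\rho(t,k),\qquad \chi_k=\sum_{t\ge k}\tau_{t+1}\rho(t,k),\qquad \hat\chi_k=\max\{\chi_k,\chi_{k+1}\}.
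\]
Thus $\tau_k$ is a mixing time measured from iteration $k$, and $1\le\tau_k\le\chi_k$.

\section{The Algorithm and a Local Safeguard}\label{s3}
Fix a step-size $\eta>0$ and a safeguard level $\omega\in[0,1]$. At iteration $k\ge1$, agent $i$ receives the encrypted values $a_{ij}(k)y_j(k)$, $a_{ij}(k)s_j(k)$ and $a_{ij}(k)w_j(k)$, decrypts them, and computes
\begin{subequations}\label{alg}
\begin{align}
w_i(k+1)&=\textstyle\sum_j a_{ij}(k)w_j(k),\qquad \eta_i(k)=\dfrac{\eta\,w_i(k+1)}{\max\{w_i(k+1),\omega\}},\\
y_i(k+1)&=\textstyle\sum_j a_{ij}(k)\big(y_j(k)-\eta_i(k)s_j(k)\big),\qquad x_i(k+1)=\dfrac{y_i(k+1)}{w_i(k+1)},\\
s_i(k+1)&=\textstyle\sum_j a_{ij}(k)s_j(k)+\nabla f_i(x_i(k+1))-\nabla f_i(x_i(k)).
\end{align}
\end{subequations}
For $\omega=0$ we have $\eta_i(k)=\eta$, and (\ref{alg}) is exactly \cite[Algorithm 1]{lxc}. For $\omega>0$ the same three quantities are exchanged. Encryption does not affect the iterates, and we make no new claim about privacy.

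The algorithm starts from $y_i(0)=x_i(0)$ and $s_i(0)=\nabla f_i(x_i(0))$. Iteration $0$ uses the step-size $\eta$ and an arbitrary real masking matrix with unit column sums, and it sets $w_i(1)=1$ and $x_i(1)=y_i(1)$. We treat $\mathbf x(0)$ and the masking matrix as fixed. As $\eta\to0$, the state at $k=1$ then stays bounded and $\bar y(1)\to\bar x(0)$. Unit column sums give, for all $k\ge1$,
\begin{equation}\label{inv}
\bar s(k)=\frac1m\sum_i\nabla f_i(x_i(k)),\qquad \bar y(k)=\frac1m\sum_iw_i(k)x_i(k).
\end{equation}

\begin{remark}
Let $\omega=0$ and $u_i=s_i/w_i$. If agent $i$ receives nothing at iteration $k$, then $w_i(k+1)=a_{ii}(k)w_i(k)$ and
\begin{equation}\label{silent}
x_i(k+1)=x_i(k)-\eta u_i(k),\qquad u_i(k+1)=u_i(k)+\frac{\nabla f_i(x_i(k+1))-\nabla f_i(x_i(k))}{a_{ii}(k)w_i(k)}.
\end{equation}
An agent that keeps sending without receiving therefore becomes unstable once its weight falls well below the order of $\eta$. Heuristically, this happens with frequency $\eta^\alpha$, while the progress per iteration has order $\eta$. This comparison suggests the threshold $\alpha=1$, which the next two sections establish.
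\end{remark}

\section{Convergence Analysis}\label{s4}
Let $W(k)=\mathrm{diag}\{\mathbf w(k)\}$. The matrix $\Phi(t,k)=W(t)^{-1}A(t,k)W(k)$ is row stochastic. The tracking error $\mathbf e(k)=\mathbf s(k)-\mathbf w(k)\bar s(k)^T$ satisfies $\mathbf 1^T\mathbf e(k)=0$. With $L$ and $f^*$ as in the assumptions below, define
\begin{align*}
g_k&=\|\nabla f(\bar y(k))\|,\qquad H_k=N(\mathbf e(k))+LD(\mathbf x(k)),\\
F_k&=\sum_{t\ge k}N\big(A(t,k)\mathbf e(k)\big)+3L\sum_{t\ge k}\tau_{t+1}D\big(\Phi(t,k)\mathbf x(k)\big),\\
V_k&=L\big(f(\bar y(k))-f^*\big)+F_k^2 .
\end{align*}
The network enters through
\[
\nu_k=\frac{m}{\max\{\omega,\underline w(k+1)\}},\qquad Z_k=\nu_k\hat\chi_k+\hat\chi_k^3 .
\]
We will show that $V_k$ contracts whenever $\eta Z_k$ is small, and we will bound its growth at the other iterations. The fact that $Z_k$ is linear in $\nu_k$ is what yields the exact threshold.

\subsection{Basic Assumptions and Supporting Lemmas}
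\begin{assumption}\label{a1}
Each $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a2}
The value $f^*=\inf f$ is finite, and $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$, where $0<\mu\le L$.
\end{assumption}
\begin{assumption}\label{a3}
All $Z_k$ are finite, and
\[
U(M):=\limsup_{K\to\infty}\frac1K\sum_{k=1}^KZ_k\,\ind\{Z_k>M\}\longrightarrow0\quad\text{as }M\to\infty .
\]
\end{assumption}

The smoothness and convexity assumptions of \cite{lxc} imply Assumptions \ref{a1} and \ref{a2}, with $L$ the largest local smoothness constant and $\mu$ the mean of the local strong convexity constants.

\begin{lemma}\label{l1}
For all $t\ge k$ and all $\mathbf a\in\mathbb R^{m\times d}$, $D(\Phi(t,k)\mathbf a)\le\rho(t,k)D(\mathbf a)$. If $\mathbf 1^T\mathbf a=0$, then also $N(A(t,k)\mathbf a)\le\rho(t,k)N(\mathbf a)$.
\end{lemma}

\begin{lemma}\label{l2}
Let Assumption \ref{a1} hold and let all $\chi_k$ be finite. Then $H_k\le F_k\le3\chi_kH_k$ and
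\[
F_{k+1}\le F_k-H_k+8\eta L\hat\chi_k(g_k+\nu_kH_k).
\]
\end{lemma}

\begin{lemma}\label{l3}
Let Assumption \ref{a1} hold, and let $0<\varepsilon<1/2$, $\omega\le\varepsilon$ and $\eta L\le\varepsilon/8$. Then $\|\bar y(k+1)-\bar y(k)\|\le\eta(g_k+H_k)$ and
\[
L\big(f(\bar y(k+1))-f(\bar y(k))\big)\le-\eta L(1-5\varepsilon/8)g_k^2+H_k^2/4 .
\]
\end{lemma}

In the random link model, we extend $(A(k))_{k\ge1}$ to a two-sided i.i.d.\ sequence. The added matrices serve only in the analysis. Let $\Gamma_j(p)=\E\,a_{jj}(1)^{-p}$. For a nonempty proper subset $S\subset\mathcal V$, let $q(S)<1$ be the product of $q_e$ over the links that enter $S$ from outside.

\begin{lemma}\label{l4}
In the random link model the following statements hold.

(a) $\E\rho(t,k)\le Ce^{-c(t-k)}$, and $\chi_k$ has finite moments of all orders.

(b) The limit $\pi_i(k)=\lim_{l\to-\infty}\min_j[A(k,l)]_{ij}$ exists, $\pi_i(k)\le w_i(k)$ for $k\ge1$, and
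\begin{equation}\label{pi}
\big|[A(k,l)]_{ij}-\pi_i(k)\big|\le2\rho(k,l)\qquad\text{for all } l\le k .
\end{equation}
With $\underline\pi(k)=\min_i\pi_i(k)$, the moment $\E\,\underline\pi(0)^{-p}$ is finite for $0\le p<\alpha$ and infinite for $p>\alpha$.

(c) Let $p\ge0$. If $q(S)\Gamma_j(p)<1$ for all nonempty proper $S$ and all $j\in S$, then $\alpha>p$. In particular, $\alpha>0$. If $q(\{j\})\Gamma_j(p)>1$ for some $j$, then $\alpha<p$.
\end{lemma}

\subsection{Convergence Result}
For a minimizer $x^*$ of $f$, write $r_k=\max_i\|x_i(k)-x^*\|$. The first theorem is deterministic.

\begin{theorem}\label{thm1}
Let Assumptions \ref{a1} and \ref{a2} hold and let all $Z_k$ be finite. Let $0<\varepsilon<1/2$, $0\le\omega\le\varepsilon$ and $\eta L\le\varepsilon/8$, and put $M=\varepsilon/(2500\eta L)$.

(a) For every $K\ge1$,
\begin{equation}\label{path}
\sqrt{V_{K+1}}\le\sqrt{V_1}\exp\Big(-(1-\varepsilon)\eta\mu K+\frac1M\sum_{k=1}^KZ_k\,\ind\{Z_k>M\}\Big).
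\end{equation}

(b) Let Assumption \ref{a3} also hold, and choose $M_0\ge1$ with $U(M_0)\le\varepsilon^2\mu/(2500L)$. For every $\eta\le\varepsilon/(2500LM_0)$, all agents converge to a common minimizer $x^*$, and
\begin{equation}\label{rate}
\limsup_{k\to\infty}\frac1k\ln r_k\le-(1-2\varepsilon)\eta\mu .
\end{equation}
\end{theorem}

\begin{proof}
(a) Fix $k$ and omit it from the notation. Put $h=\eta L$ and $b=8h\hat\chi$.

Suppose first that $Z\le M$. Then $b\nu\le8hZ\le1/2$, so Lemma \ref{l2} gives $F_{k+1}\le F-H/2+bg$. Since $H\le F\le3\hat\chi H$,
\[
(F-H/2)^2\le F^2-\tfrac34FH,\qquad 2Fbg\le\frac{F^2}{12\hat\chi}+12\hat\chi b^2g^2\le\tfrac14FH+12\hat\chi b^2g^2 .
\]
It follows that
\[
F_{k+1}^2\le F^2-\tfrac12FH+13\hat\chi b^2g^2\le\Big(1-\frac1{12\hat\chi}\Big)F^2-\frac{H^2}4+832h^2\hat\chi^3g^2 .
\]
From $\hat\chi^3\le M$ we get $832h\hat\chi^3\le3\varepsilon/8$ and $1/(12\hat\chi)\ge2\eta\mu$. Adding the inequality of Lemma \ref{l3} and using Assumption \ref{a2}, we obtain
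\[
V_{k+1}\le\big(1-2(1-\varepsilon)\eta\mu\big)V\le e^{-2(1-\varepsilon)\eta\mu}V .
\]

Suppose next that $z=Z/M>1$. Smoothness gives $g^2\le2L(f(\bar y)-f^*)$, so $F+g\le3\sqrt V$. By Lemma \ref{l2},
\[
F_{k+1}\le F+8hZ(F+g)\le F+z\sqrt V/200 .
\]
By Lemma \ref{l3}, the first term of $V$ increases by at most $V/4$. Hence $V_{k+1}\le2z^2V$. As $e^{-2\eta\mu}\ge1/2$ and $2z\le e^z$, this is at most $e^{-2(1-\varepsilon)\eta\mu+2z}V$. Multiplying the one-step bounds proves (\ref{path}).

(b) By (\ref{inv}), $\bar y(k)$ lies in the convex hull of the $x_i(k)$, so $\|x_i(k)-\bar y(k)\|\le\sqrt{V_k}/L$. By Lemma \ref{l3}, $\|\bar y(k+1)-\bar y(k)\|\le3\eta\sqrt{V_k}$. Therefore, if $\sqrt{V_k}\le C_0e^{-\lambda(k-1)}$ for all $k$, with $0<\lambda\le1$, then $\bar y(k)$ converges to a minimizer $x^*$ and
\begin{equation}\label{dist}
r_k\le C_0\Big(\frac1L+\frac{6\eta}\lambda\Big)e^{-\lambda(k-1)} .
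\end{equation}
For the stated step-sizes $M\ge M_0$, and thus $U(M)/M\le\varepsilon\eta\mu$. By (\ref{path}), a constant $C_0$ as above exists for every $\lambda\in(0,(1-2\varepsilon)\eta\mu)$. This proves (\ref{rate}).
\end{proof}

\begin{remark}
In the setting of \cite{lxc}, nonzero weights are at least $c_0<1/m$ and every window of $B$ iterations has a strongly connected union. Put $n=(m-1)B$. Every product of $n$ consecutive matrices then has entries at least $c_0^n$. Hence $\tau_k\le nc_0^{-n}$, $\chi_k\le n^2c_0^{-2n}$, $\nu_k\le mc_0^{-n}$ and $Z_k\le2n^6c_0^{-6n}$. Theorem \ref{thm1}(b) thus applies to all
\[
\eta\le\frac{\varepsilon\,c_0^{6(m-1)B}}{5000\,((m-1)B)^6L}.
\]
The range in \cite[Theorem 1]{lxc} lies below $c_0^{2mB(mB+2)}\sqrt{\mu/L}/L$. The exponent of $c_0$ is therefore reduced from quadratic to linear in $mB$, and the condition number disappears. We have not optimized this special case.

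The exponent in (\ref{rate}) is asymptotically optimal. If $f_i(x)=\mu\|x\|^2/2$, all weights equal $1/m$ and the agents have identical states, then (\ref{alg}) is gradient descent with contraction factor $1-\eta\mu$.
\end{remark}

\begin{theorem}\label{thm2}
Consider the random link model under Assumptions \ref{a1} and \ref{a2}, and let $0<\varepsilon<1/2$. Suppose that either $\omega=0$ and $\alpha>1$, or $0<\omega\le\varepsilon$.

(a) There is a deterministic $\eta_0>0$ such that, almost surely, for every $\eta\le\eta_0$ the agents converge to a common minimizer at the rate (\ref{rate}).

(b) For every $\delta>0$ there are $C_\delta,\eta_\delta>0$ such that, for each $\eta\le\eta_\delta$,
\[
\PP\big(r_k\le C_\delta e^{-(1-2\varepsilon)\eta\mu(k-1)}\ \text{for all }k\ge1\big)\ge1-\delta .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{l4}(b),
\[
Z_k\le\tilde Z_k:=\frac{m\hat\chi_k}{\max\{\omega,\underline\pi(k+1)\}}+\hat\chi_k^3 .
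\]
The sequence $\tilde Z_k$ is a fixed function of the shifts of an i.i.d.\ sequence, so it is stationary and ergodic. It is integrable in both cases, by Lemma \ref{l4}(a),(b) and H\"older's inequality. Let $\tilde U(M)=\E[\tilde Z_1\ind\{\tilde Z_1>M\}]$, which tends to zero as $M\to\infty$. By the ergodic theorem, almost surely $U(M)\le\tilde U(M)$ for all integers $M$. Theorem \ref{thm1}(b) now gives (a), with a deterministic $M_0$.

For (b), take $M=\varepsilon/(2500\eta L)$. The maximal ergodic inequality gives
\[
\PP\Big(\sup_{K}\frac1K\sum_{k=1}^K\tilde Z_k\ind\{\tilde Z_k>M\}>M\varepsilon\eta\mu\Big)\le\frac{2500L\,\tilde U(M)}{\varepsilon^2\mu},
\]
and the right side tends to zero with $\eta$. Outside this event, (\ref{path}) yields (\ref{dist}) with $C_0=\sqrt{V_1}$ and $\lambda=(1-2\varepsilon)\eta\mu$. Finally, $\sqrt{V_1}\le C\chi_1$ by Lemma \ref{l2}, and $\chi_1$ is almost surely finite and does not depend on $\eta$.
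\end{proof}

\begin{remark}
The same proof applies to every stationary ergodic network with $\E\tilde Z_1<\infty$. For $\omega>0$ this holds whenever $\E\chi_1^3<\infty$, with no condition on the push-sum weights.
\end{remark}

\section{Instability Analysis}\label{s5}
In this section $\omega=0$. We show that the condition $\alpha>1$ in Theorem \ref{thm2} is sharp, apart from the boundary value $\alpha=1$.

\subsection{Unbounded Overshoot on General Networks}
\begin{theorem}\label{thm3}
Consider the random link model with all $q_e>0$ and $\alpha<1$. Let every $f_i$ be $L$-smooth and $\mu_0$-strongly convex with $\mu_0>0$, and let $\bar x(0)\ne x^*$. Then $\sup_kr_k\to\infty$ in probability along a sequence of step-sizes tending to zero. In particular, the conclusion of Theorem \ref{thm2}(b) fails.
\end{theorem}

\begin{proof}
\textit{One amplifying step.} Suppose that agent $i$ has no active in-link and exactly one active out-link at iteration $k$. Then $a_{ii}(k)$ is uniform on $[c_0,1-c_0]$. By (\ref{silent}), $u_i(k+1)$ is an affine function of $1/a_{ii}(k)$, and by strong convexity its slope has norm at least $\mu_0\eta\|u_i(k)\|/w_i(k)$. Reciprocals of points in the lower and upper thirds of $[c_0,1-c_0]$ differ by at least $(1-2c_0)/3$. By the triangle inequality,
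\begin{equation}\label{amp}
\|u_i(k+1)\|\ge c_1\frac{\eta}{w_i(k)}\|u_i(k)\|,\qquad c_1=\frac{(1-2c_0)\mu_0}6,
\end{equation}
holds throughout at least one of these thirds. Call iteration $k$ \emph{amplifying for $i$} if the links are as described and (\ref{amp}) holds. Given the past, this has probability at least a constant $p_1>0$ that depends only on the model.

\textit{Parameters.} Fix $a\in(\alpha,1)$. Put $c_2=-\ln(1-c_0)$ and $C_1=4\ln(1/p_1)/c_2$. Choose $0<\delta<\alpha/2$ with $a+(C_1+2)\delta<1$. By Lemma \ref{l4}(b), there are arbitrarily small $\theta>0$ such that
\begin{equation}\label{tail}
\PP\big(\underline\pi(0)\le\theta/(2m)\big)\ge2\theta^a ,
\end{equation}
since otherwise $\E\underline\pi(0)^{-p}$ would be finite for all $p<a$. Let $\theta\to0$ through such values, and define $\eta$ by $\theta=\eta^{1-\delta}$. Set
\[
K=\lfloor\eta^{\delta-1}\rfloor,\qquad n=\lceil\eta^{-\delta}\rceil,\qquad n_1=1+\lceil4\delta\ln(1/\eta)/c_2\rceil .
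\]
For small $\eta$ we have $n_1<n$. The first $K$ iterations contain at least $c\eta^{2\delta-1}$ disjoint blocks of length $4n$. Call the block starting at $l$ \emph{successful} if:
\begin{itemize}
\item[(i)] $\underline w(k)>\theta$ for $l+n\le k\le l+2n$;
\item[(ii)] the first time $\sigma>l+2n$ with $\underline w(\sigma)\le\theta$ satisfies $\sigma\le l+3n$;
\item[(iii)] iterations $\sigma,\dots,\sigma+n_1$ are amplifying for the first agent $i$ with $w_i(\sigma)\le\theta$.
\end{itemize}

\textit{Some block is successful.} For $k>n$, the number $w_i(k)/m$ is a convex combination of the entries of row $i$ of $A(k,k-n)$, and this matrix is independent of the iterations before $k-n$. By (\ref{pi}), the conditional probability that (i) fails, given the iterations before $l$, is at most
\[
(n+1)\big(\PP(\underline\pi(0)\le2\theta)+\PP(2\rho(n,0)>\theta)\big).
\]
This tends to zero by Lemma \ref{l4} and Markov's inequality, because $\delta<\alpha(1-\delta)$. Similarly, (\ref{pi}) and (\ref{tail}) show that, given the iterations before $l+2n$, the event $\underline w(l+3n)\le\theta$ has probability at least $2\theta^a-\PP(4m\rho(n,0)>\theta)\ge\eta^a$. Since $\sigma$ is a stopping time, (iii) then has conditional probability at least $p_1^{n_1+1}\ge c\eta^{C_1\delta}$. Each block thus succeeds with conditional probability at least $c\eta^{a+C_1\delta}$. By the choice of $\delta$, some block succeeds with probability tending to one. By Lemma \ref{l4}(a) and a union bound, the event $\max_{k\le K+1}\chi_k\le\eta^{-\delta/4}$ also has probability tending to one.

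\textit{Success forces overshoot.} Fix $R>0$. Suppose that both of these events occur and that $r_k\le R$ for all $k$. We derive a contradiction for small $\eta$, with constants allowed to depend on $R$.

We have $g_k\le LR$ and $\|\bar s(k)\|\le LR$. Hence $\|\bar y(k)-\bar y(1)\|\le\eta KLR\to0$ for $k\le K$, and so $g_k\ge g_*:=\|\nabla f(\bar x(0))\|/2>0$ for these $k$. Also, $N(\mathbf s(k))$ grows by at most $2LR$ per iteration. Thus $H_k\le CK$ and $F_k\le1/\eta$ for $k\le K$.

In the successful block, $\underline w(k+1)\ge c_0\theta$ for $l+n\le k<\sigma$. For these $k$ we have $8\eta L\hat\chi_k\nu_k\le C\eta^{3\delta/4}\le1/2$, and Lemma \ref{l2} gives
\[
F_{k+1}\le(1-\eta^{\delta/4}/6)F_k+C\eta^{1-\delta/4}.
\]
There are at least $n$ such iterations, so $F_\sigma\le C\eta^{1-\delta/2}$. Since $u_i=\bar s+e_i/w_i$, (\ref{inv}) gives
\[
\|u_i(\sigma)-\nabla f(\bar y(\sigma))\|\le mH_\sigma/(c_0\theta)\le C\eta^{\delta/2}.
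\]
Hence $\|u_i(\sigma)\|\ge g_*/2$. During (iii) we have $w_i(\sigma+j)\le\theta e^{-c_2j}$, so (\ref{amp}) yields
\[
\|u_i(\sigma+n_1)\|\ge\frac{g_*}2\big(c_1\eta^\delta e^{c_2(n_1-1)/2}\big)^{n_1}\ge\frac{g_*}2\big(c_1\eta^{-\delta}\big)^{n_1}.
\]
By (\ref{silent}), the next move of $x_i$ has length $\eta\|u_i(\sigma+n_1)\|$. As $n_1\to\infty$, this exceeds $2R$ for small $\eta$, which is the required contradiction.
\end{proof}

\subsection{Almost Sure Divergence}
Consider the random link model with $m=2$, $d=1$, $f_1(x)=x^2/2$ and $f_2=0$. These objectives satisfy the assumptions of \cite{lxc}. The link from agent 1 to agent 2 never fails, and the reverse link fails with probability $q\in(0,1)$. Thus $\beta=a_{11}$ is uniform on $I=[c_0,1-c_0]$, while $b=a_{12}$ is zero with probability $q$ and otherwise uniform on $I$. Put
\begin{equation}\label{ell}
\ell=\E\beta^{-1}=\frac1{1-2c_0}\ln\frac{1-c_0}{c_0}.
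\end{equation}
By Lemma \ref{l4}(c), $\alpha$ is the root of $q\,\E\beta^{-\alpha}=1$. Hence $\alpha>1$ if $q\ell<1$, and $\alpha<1$ if $q\ell>1$.

Write $w,x,u$ for $w_1,x_1,u_1$, and use the coordinates $Y=y_1+y_2$, $P=y_1-wY/2$ and $Q=-\eta s_2$. Then $x=Y/2+P/w$, and $s_1+s_2=x$ by (\ref{inv}). With $\lambda=\beta-b$, one iteration of (\ref{alg}) reads $w^+=\lambda w+2b$ and
\begin{equation}\label{two}
Y^+=Y-\eta x,\qquad P^+=\lambda\big(P-Q-(1-w/2)\eta x\big),\qquad Q^+=\lambda Q-(1-\beta)\eta x .
\end{equation}
Divide time into \emph{cycles}, each made of $T\ge0$ iterations with $b=0$ followed by one iteration with $b>0$. For constants $\varepsilon_1,c_3\in(0,1)$ and $p\in(0,1)$, define
\[
G=|P|+\frac2{c_0}|Q|,\qquad \Psi=\ln\max\Big\{|Y|,\frac{\eta G}{\varepsilon_1}\Big\},\qquad \phi=\min\Big\{1,\Big(\frac{\eta G}{\varepsilon_1|Y|}\Big)^p\Big\},\qquad \mathcal B=\{|u|\ge c_3|Y|\},
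\]
with $\phi=1$ if $Y=0$. The subscript $n$ refers to the start of cycle $n$, and $\E_n$, $\PP_n$ condition on the history up to that time.

\begin{lemma}\label{l5}
Let $q\ell>1$, $\delta=(1-\alpha)/4$ and $p=\alpha+3\delta$. Suppose that $(Y,P,Q)\ne0$ at $k=1$. There are $\varepsilon_1,c_3,c,C>0$, depending only on $q$ and $c_0$, such that for all sufficiently small $\eta$ the state is almost surely never zero and

(a) $\E_n(\Psi_{n+1}-\Psi_n)^2\le C\ln^2(1/\eta)$;

(b) $\E_n\phi_{n+3}\le(1-c)\phi_n+C\eta^p$;

(c) $\PP_n(\mathcal B_{n+1})\ge c$;

(d) $\E_n(\Psi_{n+1}-\Psi_n)\ge c\,\eta^{\alpha+2\delta}\,\ind_{\mathcal B_n}-C\ln(1/\eta)(\eta+\phi_n)$.
\end{lemma}

\begin{theorem}\label{thm4}
In the two-agent network above, the following statements hold.

(a) If $q\ell<1$, the algorithm converges linearly almost surely for every sufficiently small $\eta$.

(b) If $q\ell>1$, there is $\eta_1>0$ such that, for every $\eta\in(0,\eta_1]$ and every initialization with $(\mathbf y(1),\mathbf s(1))\ne0$,
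\[
\limsup_{k\to\infty}\frac1k\ln r_k>0\qquad\text{almost surely}.
\]
\end{theorem}

\begin{proof}
Part (a) follows from Theorem \ref{thm2}. For (b), recall that averages of martingale differences with bounded second moments tend to zero almost surely. We apply this fact to Lemma \ref{l5}(b) along each residue class modulo $3$, and to Lemma \ref{l5}(c). Almost surely,
\[
\limsup_{n\to\infty}\frac1n\sum_{j\le n}\phi_j\le C\eta^p,\qquad \liminf_{n\to\infty}\frac1n\sum_{j\le n}\ind_{\mathcal B_j}\ge c .
\]
Parts (a) and (d) of the lemma then give
\[
\liminf_{n\to\infty}\Psi_n/n\ge c\,\eta^{\alpha+2\delta}-C\eta^{\alpha+3\delta}\ln(1/\eta),
\]
which is positive for small $\eta$. Cycle $n$ starts at a time asymptotic to $n/(1-q)$. Moreover, (\ref{two}) and $|\lambda|\le1-c_0$ imply
\[
|Y(k)|+G(k)\le C\big(|Q(1)|+\max_{l\le k}r_l\big).
\]
Hence $\max_{l\le k}r_l$ grows at least exponentially along the cycle starts, which proves (b).
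\end{proof}

\begin{remark}
In this example the connectivity times have geometric tails, and every active weight is at least $c_0$. Therefore uniform connectivity in \cite[Theorem 1]{lxc} cannot be replaced by finiteness of all moments of the connectivity times, or even of some exponential moment.
\end{remark}

\section{Evaluation of the Threshold}\label{s6}
\begin{corollary}\label{cor}
In the random link model, let all $q_e=q\in(0,1)$. Suppose that every agent has $d_0$ in-links and $d_0$ out-links, and that at least $d_0$ links enter every nonempty proper subset of $\mathcal V$. If $q^{d_0}\Gamma_1(1)<1$, then $\alpha>1$. If $q^{d_0}\Gamma_1(1)>1$, then $\alpha<1$.
\end{corollary}
\begin{proof}
All $\Gamma_j$ coincide, and $q(S)\le q^{d_0}$ with equality for singletons. Apply Lemma \ref{l4}(c) with $p=1$.
\end{proof}

The corollary covers complete graphs and directed rings. On a ring, $\Gamma_1(1)=q+(1-q)\ell$, so the critical failure probability is $1/(\ell-1)$ for every size $m<1/c_0$. Table \ref{tab} lists values obtained from (\ref{ell}).

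\begin{table}[!h]\centering
\caption{Critical failure probabilities of the unmodified algorithm.}\label{tab}
\begin{tabular}{|l|c|c|c|}\hline
 & $c_0=0.1$ & $c_0=0.01$ & $c_0=0.001$\\ \hline
Directed ring, $1/(\ell-1)$ & 0.573 & 0.271 & 0.169\\ \hline
Network of Theorem \ref{thm4}, $1/\ell$ & 0.364 & 0.213 & 0.144\\ \hline
\end{tabular}
\end{table}

There is also a simple sufficient condition on an arbitrary graph. With $d'\ge1$ active out-links, $a_{jj}$ is the mean of $d'$ variables uniform on $[c_0,1-d'c_0]$. Jensen's inequality gives
\[
\Gamma_j(1)\le\ell_m:=\int_0^1\frac{dv}{c_0+(1-mc_0)v},
\]
so $\alpha>1$ whenever $\max_eq_e<1/\ell_m$. The function $\ell_6$ is convex in $c_0$, is below $9.3$ at $c_0=10^{-4}$, and equals $6$ at $c_0=1/6$. Theorem \ref{thm2} therefore covers six agents whose links are independently active with probability $0.9$, for every $c_0\in[10^{-4},1/6)$. This is the network model of the experiment in \cite[Section VI-B]{lxc}.

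\section{Conclusions}\label{s7}
We extended the linear convergence theorem of \cite{lxc} from uniformly connected networks to networks satisfying a time-average condition, under the PL inequality and with an asymptotically optimal exponent. Under independent link failures, the unmodified algorithm has a threshold at weight exponent one, and a local safeguard removes it.

Two questions remain open. The boundary case $\alpha=1$ is not settled. For $\alpha<1$, almost sure divergence is proved only for the two-agent network, while the result for general networks is the unbounded overshoot of Theorem \ref{thm3}.

\appendices
\section{Proofs of the Lemmas}
\subsection{Proof of Lemma \ref{l1}}
Both families of matrices multiply along a partition, so it suffices to treat one block. Let $\gamma=\gamma(A(t,k))$. The matrix $A(t,k)-\gamma\mathbf 1\mathbf 1^T$ is nonnegative with column sums at most $1-\gamma$, which gives the bound for $N$. Since $w_i(t)\le m$, we have $[\Phi(t,k)]_{ij}\ge\gamma w_j(k)/m$. Hence $\Phi(t,k)-\gamma\mathbf 1\mathbf w(k)^T/m$ is nonnegative with row sums $1-\gamma$, which gives the bound for $D$. \hfill$\square$

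\subsection{Proof of Lemma \ref{l2}}
The terms with $t=k$ give $H_k\le F_k$, and Lemma \ref{l1} gives $F_k\le3\chi_kH_k$. Omit the index $k$, mark time $k+1$ by $+$, and put $X=LD(\mathbf x)$. By (\ref{inv}),
\begin{equation}\label{sbar}
\|\bar s-\nabla f(\bar y)\|\le X .
\end{equation}
Since $A\mathbf s=\mathbf w^+\bar s^T+A\mathbf e$, we have $\mathbf x^+=\Phi(k+1,k)\mathbf x-\mathbf p$, where
\[
p_i=\eta_i\bar s+(\eta_i/w_i^+)(A\mathbf e)_i .
\]
Now $\eta_i\le\eta$, $\eta_i/w_i^+\le\eta\nu/m$, $\|(A\mathbf e)_i\|\le mN(\mathbf e)$ and $\nu\ge1$. Therefore $L\|p_i\|\le\Delta:=\eta L(g+\nu H)$, and $LD(\mathbf p)\le2\Delta$.

The increments $v_i=\nabla f_i(x_i^+)-\nabla f_i(x_i)$ satisfy $\|v_i\|\le X+\Delta$. Moreover, $\mathbf e^+=A\mathbf e+\mathbf v'$, where $\mathbf v'=\mathbf v-\mathbf w^+\bar v^T$ satisfies $\mathbf 1^T\mathbf v'=0$ and $N(\mathbf v')\le2(X+\Delta)$. The triangle inequality and Lemma \ref{l1} give
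\[
F_{k+1}\le F_k-N(\mathbf e)-3\tau_{k+1}X+2\tau_{k+1}(X+\Delta)+6\chi_{k+1}\Delta\le F_k-H_k+8\hat\chi_k\Delta ,
\]
as claimed. \hfill$\square$

\subsection{Proof of Lemma \ref{l3}}
Keep the same notation and put $\bar\eta=\frac1m\sum_i\eta_iw_i^+$. If $w_i^+<\omega$, then $(\eta-\eta_i)w_i^+=\eta w_i^+(1-w_i^+/\omega)\le\eta\omega/4$. Otherwise $\eta_i=\eta$. Hence $(1-\varepsilon/4)\eta\le\bar\eta\le\eta$. By (\ref{sbar}),
\[
\bar y^+=\bar y-\bar\eta\bar s-\frac1m\sum_i\eta_i(A\mathbf e)_i=\bar y-\bar\eta\nabla f(\bar y)+\varrho,\qquad\|\varrho\|\le\eta H .
\]
This proves the first claim. With $h=\eta L$, smoothness gives
\[
L\big(f(\bar y^+)-f(\bar y)\big)\le-h(1-\varepsilon/4)g^2+hgH+h^2(g^2+H^2).
\]
The second claim follows from $gH\le\varepsilon g^2/4+H^2/\varepsilon$ and $h\le\varepsilon/8$. \hfill$\square$

\subsection{Proof of Lemma \ref{l4}}
(a) With some probability $p_*>0$, all links are active throughout a window of $m-1$ iterations. The product over that window then has entries at least $c_0^{m-1}$. By independence,
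\[
\E\rho(t,k)\le(1-p_*c_0^{m-1})^{\lfloor(t-k)/(m-1)\rfloor}.
\]
As $\rho\le1$, every $L^r$ norm of $\rho(t,k)$ with $r<\infty$ decays geometrically in $t-k$. The inequalities of Minkowski and H\"older now bound all moments of $\tau_k$ and then of $\chi_k$.

(b) The entries of row $i$ of $A(k,l-1)=A(k,l)A(l-1)$ are convex combinations of those of row $i$ of $A(k,l)$. So the row minimum is nondecreasing and the row maximum is nonincreasing as $l\to-\infty$, and $\pi_i(k)$ lies between them. Lemma \ref{l1}, applied to a difference of two coordinate vectors, shows that they differ by at most $2\rho(k,l)$. This proves (\ref{pi}). Taking $l=1$ gives
\[
\pi_i(k)\le w_i(k)\le m\big(\pi_i(k)+2\rho(k,1)\big).
\]
By stationarity,
\[
m^{-p}\,\E\big(\underline\pi(0)+2\rho(0,1-k)\big)^{-p}\le\E\,\underline w(k)^{-p}\le\E\,\underline\pi(0)^{-p}.
\]
By (a), $\rho(0,1-k)\to0$ almost surely. Fatou's lemma gives the statement on moments.

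(c) Fix $i$ and reveal the matrices backward in time. The sets $S_t=\{j:[A(0,-t)]_{ij}>0\}$ increase from $\{i\}$, and $S_t$ grows exactly when an active link enters it. They reach $\mathcal V$ almost surely, in at most $m-1$ phases. Each phase consists of $n\ge0$ steps during which the set stays equal to some $S$, followed by a step at which it grows. Over such a phase, $\min_{j\in S_t}[A(0,-t)]_{ij}$ is multiplied by at least $c_0\min_{j\in S}\prod a_{jj}$, where the product is over the $n$ steps.

For $j\in S$, the entry $a_{jj}$ is independent of the links entering $S$. Given the earlier phases, the moment of order $-p$ of this factor is therefore at most
\[
c_0^{-p}\sum_{j\in S}\sum_{n\ge0}\big(q(S)\Gamma_j(p)\big)^n<\infty .
\]
Since $\pi_i(0)$ is at least the final minimum, $\E\pi_i(0)^{-p}<\infty$. In the other direction, restricting to the event that $j$ receives nothing during the first $k$ iterations gives $\E w_j(k+1)^{-p}\ge(q(\{j\})\Gamma_j(p))^k$. Both hypotheses persist under small changes of $p$, so the inequalities for $\alpha$ are strict. \hfill$\square$

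\subsection{Proof of Lemma \ref{l5}}
At the start of every cycle, $w\in[2c_0,2-2c_0]$. We condition on the history up to that time and mark the start of the next cycle by a prime. By (\ref{two}) and $|\lambda|\le1-c_0$, each iteration satisfies
\begin{equation}\label{G}
G^+\le|\lambda|(1+c_0/2)G+C\eta|x|\le(1-c_0/2)G+C\eta|x| .
\end{equation}

We will use the following fact twice.

$(*)$ Let $\mathcal K$ be compact and let $h$ be continuous on $\mathcal K\times I^j$. Suppose that $h(z,\cdot)\not\equiv0$ for every $z\in\mathcal K$. Then there is $c>0$ such that $\PP(|h(z,v)|\ge c)\ge c$ for all $z\in\mathcal K$, where $v$ is uniform on $I^j$.

Indeed, $\max_v|h(z,v)|$ has a positive minimum over $\mathcal K$, and $h$ is uniformly continuous.

\textit{Step 1: proof of (a).} The linear map (\ref{two}) on $(Y,P,Q)$ has norm at most $C(1+\eta/w)$ and determinant
\[
(\beta-b)\big(\beta-b-(1-b)\eta/w\big).
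\]
The variable $\beta$ is uniform and independent of $b$, $w$ and $T$. So the determinant is almost surely nonzero, and $\ln^+(1/|\det|)$ has a bounded second moment given $T$. At step $t$ of a cycle, $w\ge c_0^{t+1}$. An invertible $3\times3$ matrix $\mathsf M$ satisfies $\|\mathsf M^{-1}\|\le\|\mathsf M\|^2/|\det\mathsf M|$. Thus, given $T$, the change of $\ln\|(Y,P,Q)\|$ over the cycle has second moment at most $C(T+1)^4$. Since $T$ is geometric and $|\Psi-\ln\|(Y,P,Q)\||\le C\ln(1/\eta)$, part (a) follows.

\textit{Step 2: one cycle from a state with $\phi<1$.} Put $R=G/|Y|$, so that $\eta R=\varepsilon_1\phi^{1/p}$. Let $\beta_1,\dots,\beta_T$ be the values of $\beta$ at the iterations with $b=0$, extended to an infinite i.i.d.\ sequence independent of $T$. With $w,x,u$ taken at the start of the cycle, define
\[
\epsilon_t=\frac{\eta}{w\beta_1\cdots\beta_t},\qquad\Pi_t=\prod_{j=1}^t(1-\epsilon_j),\qquad\xi=\frac{\eta x}Y,\qquad\zeta=\frac{\eta^2u}Y .
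\]
Since $\eta u=(\eta x+Q)/w$, we have $|\xi|+|\zeta|\le C\eta(1+R)$. By (\ref{silent}), after $t\le T$ iterations agent 1 is at $x-\eta u\sum_{j=0}^{t-1}\Pi_j$. Therefore
\[
\Xi:=\frac{Y'}Y=1-(T+1)\xi+\zeta\sum_{j=0}^{T-1}(T-j)\Pi_j .
\]
Let $S=(T+1)|\xi|+|\zeta|\sum_{j<T}(T-j)|\Pi_j|$. Then (\ref{G}) gives
\begin{equation}\label{R}
|\Xi-1|\le S,\qquad R'\le\frac{(1-c_0/2)R+CS}{|\Xi|}.
\end{equation}

Let $\Lambda\ge3$ be a constant depending only on $q$ and $c_0$, to be chosen in Step 5. Let $\sigma$ be the first $t$ with $\epsilon_t\ge\Lambda$. Put $J_t=|\zeta\Pi_t|\epsilon_t$ for $t\ge\sigma$ and $J_t=0$ for $t<\sigma$, and write $J=J_{T-2}$.

The ratios $\epsilon_{t+1}/\epsilon_t$ lie in $[1/(1-c_0),1/c_0]$. So only boundedly many $j\le\sigma$ have $\epsilon_j>2$, and $|\Pi_j|\le C$ for $j\le\sigma$. After time $\sigma$, $|\Pi_j|$ at least doubles at each step. If $T-2\ge\sigma$, then $|\zeta\Pi_{T-1}|\le J/c_0$. Hence
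\[
S\le\Delta+4J/c_0,\qquad\text{where }\Delta=C(T+1)^2\eta(1+R).
\]

Let $\mathcal H$ be the $\sigma$-field generated by $T$ and $\beta_1,\dots,\beta_{T-2}$. When $J>0$, we can write $\Xi=\Xi_0\pm J/\beta_{T-1}$, where $\Xi_0$ and the sign are $\mathcal H$-measurable. As $1/\beta$ has a bounded density,
\begin{equation}\label{anti}
\E[\ln|\Xi|\mid\mathcal H]\ge\ln J-C,\qquad\E[|\Xi|^{-p}\mid\mathcal H]\le CJ^{-p},
\end{equation}
with constants independent of $\Lambda$. We distinguish three $\mathcal H$-measurable events.
\begin{itemize}
\item $\Omega_1=\{\Delta>c_0/8\}$. By Markov's inequality, $\PP(\Omega_1)\le C\eta^2(1+R)^2$.
\item $\Omega_2=\{\Delta\le c_0/8,\ J\le c_0^2/32\}$. Here $S\le c_0/4$. By (\ref{R}), $R'\le(1-c_0/4)R+C$ and $\ln|\Xi|\ge-2\Delta-8J/c_0$.
\item $\Omega_3=\{\Delta\le c_0/8,\ J>c_0^2/32\}$. Here $S\le8J/c_0$. By (\ref{R}) and (\ref{anti}), $\E[(R')^p\mid\mathcal H]\le C(1+R^p)$. Moreover, $\PP(\Omega_3)\le\PP(T\ge\sigma)\to0$ as $\eta\to0$, uniformly in the state.
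\end{itemize}
None of the constants in this step depends on $\varepsilon_1\in(0,1)$.

\textit{Step 3: proof of (b).} Suppose that $\phi<1$. Use $\phi'\le1$ on $\Omega_1$ and $\phi'\le(\eta R'/\varepsilon_1)^p$ elsewhere. Since $(\eta R)^2\le\varepsilon_1^2\phi$,
\[
\E\phi'\le\big((1-c_0/4)^p+C\varepsilon_1^2+o(1)\big)\phi+C(\eta/\varepsilon_1)^p .
\]
Fix $\varepsilon_1$ so small that, for small $\eta$,
\begin{equation}\label{drift}
\E\phi'\le(1-c)\phi+C\eta^p\qquad\text{whenever }\phi<1 .
\end{equation}
In particular, $\E\phi'\le\phi+C\eta^p$ in every state. Together with (\ref{drift}), this proves (b) when $\phi_n<1$.

Suppose now that $\phi=1$. By homogeneity we may assume $G=1$, so $|Y|\le\eta/\varepsilon_1$. With probability $(1-q)^3$, the next three cycles all have $T=0$. Let $\lambda_j$ be the value of $\lambda$ in the $j$th of them, and let the superscript $(j)$ denote values at its end. All weights involved are at least $2c_0$, so (\ref{two}) gives
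\[
\frac{Y^{(3)}}\eta=\frac Y\eta-\frac Pw-\frac{\lambda_1(P-Q)}{w^{(1)}}-\frac{\lambda_1\lambda_2(P-2Q)}{w^{(2)}}+\mathcal O(\eta).
\]
The main term is a continuous function of the four random weights of the first two cycles and of $(Y/\eta,P,Q,w)$, which ranges over a compact set. Suppose it vanished for all values of the weights. Taking $\lambda_1=0$, and then $\lambda_2=0$, we would find $Y/\eta=P/w$ and $P=Q$, and finally $P=2Q$. This contradicts $G=1$.

By $(*)$, there is $c_4>0$ such that $|Y^{(3)}|\ge c_4\eta$ with conditional probability at least $c_4$. This event does not involve $\lambda_3$. By (\ref{G}), $G^{(3)}\le2|\lambda_3|+\mathcal O(\eta)$. If in addition $|\lambda_3|\le c_4\varepsilon_1/8$, which has a fixed positive probability, then $\phi^{(3)}\le2^{-p}$. Hence $\E_n\phi_{n+3}\le1-c$ when $\phi_n=1$.

\textit{Step 4: proof of (c).} In a cycle with $T=0$,
\[
s_1'=\beta s_1+bs_2-x+\frac{\beta(wx-\eta s_1)+b(y_2-\eta s_2)}{\beta w+b(2-w)},\qquad x=s_1+s_2 .
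\]
The vector $(s_1,s_2,y_2)$ determines the state, so we may normalize it to unit length. The fraction is homogeneous of degree zero in $(\beta,b)$. If $s_1'$ vanished on $I^2$, differentiating along rays would give $s_1=s_2=0$, and then $y_2=0$, which is impossible. Apply $(*)$ with parameters $(s_1,s_2,y_2)$, $w$ and $\eta\in[0,1]$. It gives $|s_1'|\ge c$ with probability at least $c$. Since $|Y'|\le C$ and $|u'|\ge|s_1'|/2$, part (c) holds for a suitable $c_3$.

\textit{Step 5: proof of (d).} If $\phi=1$, then (d) follows from (a). Let $\phi<1$, so that $\Psi'-\Psi\ge\ln|\Xi|$. Put
\[
\Upsilon(J)=\ln^+J-C_*\min\{J,1\}.
\]
By Step 2, if $C_*$ is large enough in terms of $c_0$ alone, then $\E[\ln|\Xi|\mid\mathcal H]\ge\Upsilon(J)-2\Delta$ on $\Omega_2\cup\Omega_3$. On $\Omega_1$ we use the Cauchy--Schwarz inequality, part (a), and the bound $\Upsilon(J)\le\ln^+J\le C(T+1)^2$. Since $\E\Delta+\PP(\Omega_1)^{1/2}\le C(\eta+\phi)$, we obtain
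\begin{equation}\label{gain}
\E(\Psi'-\Psi)\ge\E\Upsilon(J)-C\ln(1/\eta)(\eta+\phi).
\end{equation}
Because $\PP(T=t)=(1-q)q^t$ and $T$ is independent of the $\beta_j$,
\[
\E\Upsilon(J)=(1-q)q^2\,\E\sum_{t\ge\sigma}q^t\,\Upsilon(J_t).
\]

We bound the sum pathwise. It is zero if $J_\sigma=0$. Otherwise let $t_*$ be the first $t\ge\sigma$ with $J_t\ge1$. It exists because $J_{t+1}\ge(\Lambda-1)J_t$ for $t\ge\sigma$. Choose $\Lambda$ so that
\[
\Lambda-1\ge\max\{2/q,\ q^{-1/\delta}\},\qquad q\ln(\Lambda-1)\ge1+C_*\Big(\frac2q+\frac1{1-q}\Big).
\]
Then $J_{t_*-j}\le(q/2)^{j-1}$ for $j\ge1$, and so
\[
\sum_{t\ge\sigma}q^t\min\{J_t,1\}\le q^{t_*}\Big(\frac2q+\frac1{1-q}\Big).
\]
On the other hand, $\ln^+J_{t_*+1}\ge\ln(\Lambda-1)$, and $t_*-\sigma\le1+\ln^+(1/J_\sigma)/\ln(\Lambda-1)$. Therefore, in all cases,
\begin{equation}\label{sum}
\sum_{t\ge\sigma}q^t\,\Upsilon(J_t)\ge q^{\sigma+1}\min\{1,J_\sigma\}^\delta\ge0 .
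\end{equation}

On $\mathcal B$ we have $|\zeta|\ge c_3\eta^2$, so $J_\sigma\ge c_3\eta^2|\Pi_\sigma|$. In view of (\ref{gain}) and (\ref{sum}), it remains to find $c_5>0$ with
\begin{equation}\label{last}
\E\big[q^\sigma\ind\{|\Pi_\sigma|\ge c_5\}\big]\ge c\,\eta^\alpha .
\end{equation}
Let $\tilde\PP$ make the $\beta_j$ i.i.d.\ with density $q\beta^{-\alpha}$ relative to the uniform law on $I$. Since $\sigma$ is a bounded stopping time, the left side of (\ref{last}) equals $\tilde\E[(\beta_1\cdots\beta_\sigma)^\alpha\ind\{|\Pi_\sigma|\ge c_5\}]$. Moreover, $\beta_1\cdots\beta_\sigma=\eta/(w\epsilon_\sigma)\ge c_0\eta/(2\Lambda)$.

The factors of $\Pi_\sigma$ with $\epsilon_j\le1/2$ have product at least $e^{-1/c_0}$, because the $\epsilon_j$ grow geometrically. The factors with $\epsilon_j\ge2$ have modulus at least one. Every remaining index satisfies $\epsilon_{j-1}\in(c_0/2,2)$. There are boundedly many such indices, and at each of them $\epsilon_j$ has a bounded conditional density under $\tilde\PP$. Thus, for small $v>0$, the probability that one of them has $|1-\epsilon_j|\le v$ is at most $Cv$. It follows that $\tilde\PP(|\Pi_\sigma|\ge c_5)\ge1/2$ for some $c_5>0$. This proves (\ref{last}) and hence (d). \hfill$\square$

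\end{document}
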